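# Plastic Recall Lets Single-Pass Hebbian Learning Store Sparse Firing Sequences at the Shannon Capacity of the Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network of $L$ threshold neurons sees a random firing sequence once and must later reproduce it from one firing vector. In between, the content of every synapse passes through a finite-alphabet or Gaussian memoryless channel of capacity $C$. We assume exact arithmetic during learning and recall, and we let the synapses continue to change during recall, by a local rule.

The main result holds for firing probabilities $p$ with $(\ln L)/L\ll p\le L^{-\gamma}$, for any fixed $\gamma>0$. Single-pass Hebbian learning with a time-varying learning rate then stores any number of bits per synapse below $C$, and the network replays the sequence with a vanishing fraction of wrong spikes at every step. (Unless $pL=L^{o(1)}$, the synapses are also gated periodically.) No scheme, local or not, can exceed $C$.

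A second result holds for fixed $p$ and Gaussian synapses whose signal-to-noise ratio grows faster than every power of $\ln L$ but is at most $e^L$. A reversible single-pass rule then gives error-free replay, in reverse order, at a fraction of $C$ that is at least $0.46$ for $p=1/2$ and tends to one as $p\to0$.

## I. Introduction

We ask how many bits per synapse a recurrent network can retain from a single exposure to a random firing sequence.

Murer and Loeliger [1] showed that a local single-pass rule perfectly memorizes on the order of $1/\ln L$ bits per synapse, while a multi-pass rule memorizes a constant number. They suggested that a loss of capacity is the price of instantaneous learning. Continuous-time networks with offline learning are studied in [2].

In these papers, the weights are frozen during recall. Even with optimal weights of unlimited precision, the classical limits for frozen weights are 2 bits per synapse for unbiased patterns [3] and $1/(2\ln2)\approx0.72$ bits in the sparse limit [4]. For binary synapses and sparse patterns, standard single-pass rules give $0.69$ bits [5] and $0.46$ bits [6]. On the other hand, a synapse can be viewed as a noisy channel from the past to the future [7], whose Shannon capacity $C$ may be much larger. Whether a network can approach what its synapses can physically hold is asked, e.g., in [8].

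The main result of this paper is that, for polynomially sparse firing, a network can approach $C$ after a single pass. The learning rule is that of [1] with a time-varying learning rate, and with periodic gating unless the firing is very sparse. The essential change is that recall is *plastic*: every synapse discounts the part of its content that the replayed spikes have already explained. A vanishing fraction of the replayed spikes may be wrong. We also treat the source and the error criterion of [1], i.e., fixed $p$ and no errors at all. For Gaussian synapses of growing precision and replay in reverse order, we obtain a constant fraction of $C$, and hence an unbounded number of bits per synapse.

Several ingredients come from elsewhere. Geometric power allocation with successive threshold decoding achieves the Gaussian capacity for sparse superposition codes [9], see also [10]. Such codes have been extended to general channels by spatial coupling [11], [12], and the quantizer, the score function, and the Fisher information used below all appear in [11]. Interference cancellation for distributed representations is studied numerically in [13]. In psychology, decreasing encoding strength together with suppression of recalled items is a standard model of serial recall [14], [15]. Our second rule draws on stack-like entropy coding [16], quantization index modulation [17], and reversible learning [18].

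The decoders in [9]–[13] are given a codebook. Here, the vectors that serve as the codebook are the message itself. A wrong spike therefore disturbs all other neurons and leaves a lasting error in the synapses, and no decision is ever revisited. The main task of the proof is to show that these errors do not accumulate.

Sections II and III define the model and the rules. The main result is stated in Section IV and proved in Section V. Section VI treats perfect memorization. Section VII gives the converse and a comparison with frozen weights, and Section VIII concludes.

## II. The Network Model

The firing sequence is a matrix $\mathbf A=(\mathbf a_0,\ldots,\mathbf a_N)\in\{0,1\}^{L\times(N+1)}$ with i.i.d. entries $a_{\ell,n}\sim\mathrm{Ber}(p)$. There is a synapse from neuron $j$ to neuron $\ell$ for all $j\ne\ell$. Recall starts from $\hat{\mathbf a}_0=\mathbf a_0$ and proceeds for $n=1,\ldots,N$ by

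$$
\hat a_{\ell,n}=1\iff\sum_{j\ne\ell}w_{\ell j}[n]\,(\hat a_{j,n-1}-p)+\eta_{\ell,n}\ge\theta_n. \tag{1}
$$

This is the neuron of [1] with threshold $\theta_n+p\sum_jw_{\ell j}[n]$. The disturbances $\eta_{\ell,n}$ are bounded but otherwise arbitrary, and they may depend on everything else. Unlike [1], we require only one run through the sequence, starting from one end.

At the end of learning, each synapse writes a value $X_{\ell j}$, and at the start of recall it reads a value $Y_{\ell j}$. The synapses are independent uses of one of the following channels.

* A *finite* synapse is a channel $Q(y|x)$ with finite alphabets and capacity $C>0$.
* A *Gaussian* synapse adds noise of variance $\sigma^2$ to inputs of average power at most $P$. Its capacity is $C=\frac12\log_2(1+S)$ with $S=P/\sigma^2$.

During learning and during recall, each synapse may hold one exact real variable. These variables do not survive the interval in between: apart from the initial firing vector, all information about $\mathbf A$ must pass through the channels.

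With the binary entropy function $H_{\rm b}$, the *rate* is

$$
R:=\frac{N H_{\rm b}(p)}{L-1}\quad[\text{bits per synapse}]. \tag{2}
$$

Asymptotic notation refers to $L\to\infty$, and "with high probability" means with probability tending to one.

## III. Learning Rules

We consider two rules, each with a single pass through the data.

The first rule has an integer parameter $D\ge1$, and $\equiv$ denotes congruence modulo $D$. A residue class of neurons is called a *group*. The synapses leaving neuron $j$ are *open* at step $n$ if $j\equiv n$. (For $D=1$, they are always open.) Let $x_{j,n}:=a_{j,n-1}-p$ if $j\equiv n$, and $x_{j,n}:=0$ otherwise. Each synapse accumulates the Hebbian trace

$$
b_{\ell j}[n]=b_{\ell j}[n-1]+\beta_n\,a_{\ell,n}\,x_{j,n},\qquad b_{\ell j}[0]=0. \tag{3}
$$

For $D=1$ and $\beta_n=1$, this is the single-pass rule of [1]. The synapse then writes

$$
X_{\ell j}=\begin{cases}b_{\ell j}[N]&\text{(Gaussian synapse)}\\ f\big(b_{\ell j}[N]+\sigma G_{\ell j}\big)&\text{(finite synapse).}\end{cases} \tag{4}
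$$

In the second case, $f$ is a quantizer, $0<\sigma<1$ is a design parameter, and the $G_{\ell j}$ are independent standard Gaussians, which are not remembered.

During recall, the synapse runs (3) again, from zero, on the replayed spikes. With the resulting trace $\hat b_{\ell j}$, its weight is

$$
w_{\ell j}[n]=\varphi\big(t_n,Y_{\ell j},\hat b_{\ell j}[n-1]\big) \tag{5}
$$

if it is open, and zero otherwise. The function $\varphi$ and the deterministic sequences $\beta_n,t_n,\theta_n$ are common to the whole network. Thus a synapse uses only its own state, the spikes of its two neurons, and the step number.

The second rule is time-invariant and associates each firing vector with its predecessor. Fix a neuron $\ell$, let $d:=L-1$, and let

$$
\mathbf u_n:=\frac{(a_{j,n}-p)_{j\ne\ell}}{\sqrt{dp(1-p)}}.
$$

Starting from $\mathbf w^{(0)}=\mathbf 0\in\mathbb R^d$, the neuron computes $h_n:=\langle\mathbf w^{(n-1)},\mathbf u_n\rangle$ and

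$$
\mathbf w^{(n)}=\rho\Big(\mathbf w^{(n-1)}+s_{a_{\ell,n-1}}(h_n)\,\frac{\mathbf u_n}{\|\mathbf u_n\|^2}\Big), \tag{6}
$$

and it finally writes $\mathbf w^{(N)}$. The leak $\rho<1$ and the step functions $s_0,s_1$ are specified in Section VI. As in the multi-pass rule of [1], the update uses the neuron's own potential.

## IV. Memorization at the Shannon Capacity – Main Result

Let $d_{\rm H}$ denote the Hamming distance.

**Theorem 1 (Achievability of $C$).** *Fix a finite or Gaussian synapse of capacity $C$, and fix $\gamma,\varepsilon>0$. Let $p=p_L$ satisfy*

$$
pL/\ln L\to\infty,\qquad p\le L^{-\gamma}. \tag{7}
$$

*Then $N$, a constant $\tilde\eta>0$, and the parameters of (1) and (3)–(5) can be chosen such that $\liminf R\ge(1-\varepsilon)C$ and such that, with high probability,*

$$
\max_{1\le n\le N}d_{\rm H}(\hat{\mathbf a}_n,\mathbf a_n)=o(pL) \tag{8}
$$

*simultaneously for all disturbances with $|\eta_{\ell,n}|\le\tilde\eta\,\theta_n$.*

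*If $pL=L^{o(1)}$, one can take $D=1$. The left side of (8) is then bounded by a constant, and all but $o(N)$ of the firing vectors are reproduced exactly.* $\square$

For Gaussian synapses and $D=1$, the construction is particularly simple. The learning rate is $\beta_n=\beta_1\rho^{n-1}$ with $\rho^2=1-p^2\beta_1^2$, and the threshold is constant. The weight is a clipped version of a variable $\tilde w_{\ell j}$ that starts at $\tilde w_{\ell j}[1]=Y_{\ell j}$ and obeys

$$
\tilde w_{\ell j}[n+1]=\rho^{-1}\Big(\tilde w_{\ell j}[n]-\beta_1\hat a_{\ell,n}(\hat a_{j,n-1}-p)\Big). \tag{9}
$$

In words, the network unlearns each transition as it replays it and amplifies what remains.

For noiseless binary synapses, $f$ is the sign function, and the rate approaches one bit per synapse. If the stored bit flips with probability $\epsilon<1/2$, the rate approaches $1-H_{\rm b}(\epsilon)$.

## V. Proof of Theorem 1

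We first choose the learning rate so that all steps of the replay are equally difficult. We then consider an ideal replay with an error-free past, and we identify the few entries that it does not decide with a safe margin. Finally, we show that the actual replay errs only at these entries.

We repeatedly use Bernstein's inequality [19]: a sum $Z$ of independent centered terms, each bounded by $M$ in magnitude and with total variance at most $V$, satisfies

$$
\Pr[Z\ge x]\le\exp\Big(-\frac{x^2}{2V+2Mx/3}\Big),\qquad x>0. \tag{10}
$$

### A. Choice of the Parameters

For a Gaussian synapse, choose units such that $P+\sigma^2=1$. For both kinds of synapse, let $t_*:=1-\sigma^2$. Given the final trace $b_{\ell j}[N]=z$, the output $Y_{\ell j}$ is drawn from $\Pi(\cdot\,|\,z+\sigma G)$ with a standard Gaussian $G$. Here $\Pi$ is the identity kernel in the Gaussian case, and $\Pi(y|x)=Q(y|f(x))$ in the finite case.

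Let $\varphi(t,y,b)$ be bounded, and Lipschitz in $(t,b)\in[0,t_*]\times\mathbb R$ uniformly in $y$. Define

$$
\psi_i(t,b,z):=\mathrm E\big[\varphi(t,Y,b)^i\big],\qquad Y\sim\Pi(\cdot\,|\,z+\sigma G),\quad i=1,2.
$$

These functions are Gaussian convolutions in $z$. Hence $\psi_1$, $\psi_2$, and $\partial_z\psi_1$ are bounded and Lipschitz in all arguments. With a standard Brownian motion $B$, define the continuous functions

$$
\alpha(t):=\mathrm E[\partial_z\psi_1(t,B_t,B_{t_*})],\qquad v(t):=\mathrm E[\psi_2(t,B_t,B_{t_*})]. \tag{11}
$$

We call $\varphi$ *admissible* if, for all $t\in[0,t_*]$, we have $\alpha(t)>0$, $v(t)>0$, and

$$
\mathrm E[\psi_1(t,B_t,B_{t_*})]=0. \tag{12}
$$

In this case, let $J(t):=\alpha(t)^2/v(t)$.

**Lemma 1.** *For every $C'<C$, there is an admissible $\varphi$ (together with $f$ and $\sigma$ in the finite case) such that*

$$
\frac1{2\ln2}\int_0^{t_*}J(t)\,dt\ge C'. \tag{13}
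$$

The proof is in Appendix A. Fix such a $\varphi$ with $C'>(1-\varepsilon)C$, and fix $0<\delta<1$ with $(1+6\delta)^{-2}C'\ge(1-\varepsilon)C$.

Let $D:=1$ if $pL=L^{o(1)}$, and $D:=\lceil pL/\ln^2L\rceil$ otherwise. Put $K:=L/D$ and $k:=pK$. Each group has $K+O(1)$ neurons, and (7) implies

$$
k/\ln L\to\infty,\qquad k=K^{o(1)},\qquad L=K^{O(1)}. \tag{14}
$$

In particular, $p=K^{-1+o(1)}$. Starting from $t_1=\cdots=t_D=0$, define

$$
\lambda_n:=\sqrt{2k\,v(t_n)\ln K},\qquad
\beta_n:=\frac{(1+6\delta)\lambda_n}{k\,\alpha(t_n)},\qquad
t_{n+D}:=t_n+p^2\beta_n^2. \tag{15}
$$

Let $N$ be the last index with $t_{N+D}\le t_*$; it is a multiple of $D$. Finally, let

$$
\theta_n:=(1+3\delta)\lambda_n,\qquad\tilde\eta:=\delta/(1+3\delta), \tag{16}
$$

so that $|\eta_{\ell,n}|\le\delta\lambda_n$.

Uniformly in $n$, $\beta_n$ has the order of $\beta:=\sqrt{(\ln K)/k}$, which tends to zero, and $\lambda_n$ has the order of $k\beta$. It follows that $t_{N+D}\to t_*$, and that $N/D=O(p^{-2}\beta^{-2})\le K^2$ for large $L$. Moreover, $\mathrm E[b_{\ell j}[N]^2]=(1-p)t_{N+D}\le t_*$, so the power constraint holds in the Gaussian case.

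By (15), every step satisfies

$$
J(t_n)(t_{n+D}-t_n)=2(1+6\delta)^2\,\frac{p\ln K}{K}.
$$

Summing over the $N/D$ steps of one residue class gives a Riemann sum for $\int J$. Since $H_{\rm b}(p)=(1+o(1))\,p\log_2K$, we obtain

$$
R\to\frac{1}{(1+6\delta)^2}\cdot\frac1{2\ln2}\int_0^{t_*}J(t)\,dt\ \ge\ (1-\varepsilon)C. \tag{17}
$$

### B. Critical Entries

The *ideal potential* is computed from the true sequence:

$$
h_{\ell,n}:=\sum_{j\ne\ell}x_{j,n}\,\varphi\big(t_n,Y_{\ell j},b_{\ell j}[n-1]\big). \tag{18}
$$

An entry $(\ell,n)$ with $n\ge1$ is *critical* if

$$
a_{\ell,n}=0\ \text{ and }\ h_{\ell,n}\ge(1+\delta)\lambda_n,\qquad\text{or}\qquad a_{\ell,n}=1\ \text{ and }\ h_{\ell,n}\le(1+5\delta)\lambda_n.
$$

At every other entry with $n\ge1$, the ideal potential is on the correct side of $\theta_n$ by more than $2\delta\lambda_n$. An entry is *active* if it equals one or is critical. These notions do not depend on the actual replay or on the disturbances.

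A set of rows of $\mathbf A$ is *regular* if, for all its rows $\ell$, all its other rows $\ell'$, and all $1\le n\le N+D$,

$$
\Big|\,p\sum_{m<n,\ m\equiv n}\beta_m^2a_{\ell,m}-t_n\Big|\le K^{-1/4},\qquad
\sum_{m<n,\ m\equiv n}a_{\ell,m}a_{\ell',m}\le\sqrt K, \tag{19}
$$

where $m\ge1$. In the first condition, the weighted sum has mean $t_n$, and its terms and its variance are $O((\ln K)/K)$. The second sum has mean $O(k)$. By (10), each condition fails with probability at most $\exp(-K^{1/2-o(1)})$. Hence the event $\mathcal R$ that the set of all rows is regular has high probability.

The next lemma shows that critical entries are rare and do not cluster.

**Lemma 2.** *Let $\mathcal F'\subseteq\mathcal F$ be sets of entries whose size is bounded by a constant. Uniformly in these sets,*

$$
\Pr[\mathcal R,\ \text{all of }\mathcal F\text{ active},\ \text{all of }\mathcal F'\text{ critical}]\le K^{-|\mathcal F|-\delta^2|\mathcal F'|+o(1)}. \tag{20}
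$$

The proof is in Appendix B.

For a given entry $(\ell,n)$, we use the following conventions in the rest of this section. The index $j$ ranges over the open inputs, i.e., $j\equiv n$ and $j\ne\ell$. The index $m$ ranges over the steps $1\le m<n$ with $m\equiv n$. A pair $(j,m)$ is *faulty* if the entries $(\ell,m)$ and $(j,m-1)$ are both active and at least one of them is critical.

**Lemma 3.** *There is a constant $r$ such that, with high probability:*

*(a) Within each group, every column has fewer than $r$ critical entries and at most $2k$ ones.*

*(b) For every $(\ell,n)$, at most $K^{1-\delta^2/2}$ of the entries $(\ell,m)$ are critical.*

*(c) For every $(\ell,n)$, fewer than $2r^2$ faulty pairs $(j,m)$ have $a_{j,n-1}=1$.*

*Proof.* There are $K^{O(1)}$ individual assertions, with an exponent that does not depend on $r$. It therefore suffices to show that, for every fixed $r\ge4$, each assertion fails on $\mathcal R$ with probability at most $K^{-r\delta^2/2+o(1)}$.

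(a) By (10), the bound on the ones fails with probability $e^{-\Omega(k)}$, which is smaller than every power of $K$. There are $O(K^r)$ ways to choose $r$ entries of a column within a group. By (20), they are all critical with probability at most $K^{-r-r\delta^2+o(1)}$.

(b) Let $N_{\rm c}$ be the number of critical entries in question. There are at most $K^2$ values of $m$, so (20) gives

$$
\mathrm E\Big[1_{\mathcal R}\binom{N_{\rm c}}r\Big]\le K^{r-r\delta^2+o(1)}.
$$

Markov's inequality gives the claim.

(c) View the pairs in question as the edges of a bipartite graph. If all degrees and all matchings are smaller than $r$, then the vertices of a maximal matching cover all edges, and there are fewer than $2r^2$ edges. It remains to bound the expected number of three configurations, which we do by (20).

* For a matching of size $r$, there are $O(K^{3r})$ choices. Each involves $3r$ distinct active entries $(\ell,m)$, $(j,m-1)$, $(j,n-1)$, of which at least $r$ are critical. The bound is $K^{-r\delta^2+o(1)}$.
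* For $r$ edges with a common $j$, there are $O(K^{2r+1})$ choices. Each involves $2r+1$ distinct active entries, of which at least $r$ are critical. The bound is the same.
* For $r$ edges with a common $m$, there are $O(K^{r+2})$ choices. Each involves $2r$ distinct active entries $(j,m-1)$, $(j,n-1)$. The bound is $K^{2-r+o(1)}$. $\blacksquare$

### C. Errors Do Not Propagate

Assume $\mathcal R$ and the conclusions of Lemma 3. The rest of the argument is deterministic. We show by induction on $n$ that $\hat a_{\ell,n}=a_{\ell,n}$ at every noncritical entry. This holds for $n=0$.

Assume that it holds before step $n$, and fix $\ell$. For an open synapse,

$$
\hat b_{\ell j}[n-1]-b_{\ell j}[n-1]=\sum_m\beta_m\Big(\hat a_{\ell,m}\hat a_{j,m-1}-a_{\ell,m}a_{j,m-1}-p\,(\hat a_{\ell,m}-a_{\ell,m})\Big).
$$

If the two products differ, then one of them equals one and some factor was replayed wrongly. By the induction hypothesis, the pair $(j,m)$ is then faulty. Let $N_j$ be the number of faulty pairs with first component $j$, and let $N_{\rm c}$ be the number in Lemma 3(b). Then

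$$
\big|\hat b_{\ell j}[n-1]-b_{\ell j}[n-1]\big|\le O(\beta)\,(N_j+pN_{\rm c}). \tag{21}
$$

Let $\hat h_{\ell,n}$ be the sum in (1). Fewer than $r$ of its open inputs are wrong, and $\varphi$ is bounded and Lipschitz. Since $\sum_j|x_{j,n}|\le4k$, we obtain

$$
|\hat h_{\ell,n}-h_{\ell,n}|\le O(1)+O(\beta)\Big(\sum_{j:\,a_{j,n-1}=1}N_j+p\sum_jN_j+4kpN_{\rm c}\Big). \tag{22}
$$

The first sum is less than $2r^2$ by Lemma 3(c). By Lemma 3(b) and (14), $kpN_{\rm c}=o(1)$.

For the second sum, distinguish whether $(\ell,m)$ is critical. If it is, then $m$ belongs to at most $2k+r$ faulty pairs. If it is not, a faulty pair requires $a_{\ell,m}=1$ and a critical entry $(j,m-1)$. By (19), $\sum_ma_{\ell,m}=O(K/\ln K)$. Thus

$$
p\sum_jN_j\le pN_{\rm c}(2k+r)+pr\sum_ma_{\ell,m}=o(1)+O(k/\ln K).
$$

The bracket in (22) is therefore $o(k)$, and

$$
|\hat h_{\ell,n}-h_{\ell,n}|=o(k\beta)\le\delta\lambda_n
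$$

for large $L$, uniformly in $\ell$ and $n$. Together with $|\eta_{\ell,n}|\le\delta\lambda_n$, this shows that a noncritical entry $(\ell,n)$ is replayed correctly. The induction is complete.

By Lemma 3(a), every column has fewer than $rD=rpL/k=o(pL)$ errors, which is (8). For $D=1$, this bound is the constant $r$. In that case, (20) also bounds the expected number of all critical entries on $\mathcal R$ by $NL^{-\delta^2+o(1)}$. Markov's inequality gives the last claim of the theorem. $\blacksquare$

## VI. Perfect Memorization

We now fix $p$ and allow no errors, as in [1]. The idea is to make every learning step (6) exactly invertible from a slightly noisy potential, and to undo the steps in reverse order.

Let $\tau_0,\tau_1,g>0$, and put

$$
\theta:=\tau_0+g,\qquad\mu:=\tau_0+\tau_1+2g.
$$

For $a\in\{0,1\}$, cut the real line into the cells $[(2i-1)\tau_a,(2i+1)\tau_a)$, $i\in\mathbb Z$. Give the indices $i=0,1,-1,2,-2,\ldots$ the ranks $\nu(i)=0,1,2,3,4,\ldots$, so that $\nu(i)\le2|i|$. Let $F_a$ translate cell $i$ so that its center moves to

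$$
-2(\tau_0+g)\nu(i)\quad\text{if }a=0,\qquad\qquad\mu+2(\tau_1+g)\nu(i)\quad\text{if }a=1. \tag{23}
$$

In (6), we use $s_a(h):=F_a(h)-h$, which is constant on each cell, and $\rho^2:=1-c/d$ with a constant $c>0$.

All the translated cells are separated by gaps of length $2g$. Those of $F_0$ lie below $\theta-g$, and those of $F_1$ lie at or above $\theta+g$. Let $\hat s(x)$ be the shift that belongs to the translated cell nearest to $x$. Then

$$
|x-F_a(h)|<g\quad\Longrightarrow\quad 1\{x\ge\theta\}=a\ \text{ and }\ \hat s(x)=s_a(h). \tag{24}
$$

Recall starts from $\hat{\mathbf a}_N=\mathbf a_N$ and from the noisy weights $\tilde{\mathbf w}^{(N)}=\mathbf w^{(N)}+\mathbf z$. For $n=N,\ldots,1$, neuron $\ell$ forms $\hat{\mathbf u}_n$ from $\hat{\mathbf a}_n$ and computes

$$
\begin{aligned}
\tilde h_n&=\rho^{-1}\langle\tilde{\mathbf w}^{(n)},\hat{\mathbf u}_n\rangle+\eta_{\ell,n},\qquad \hat a_{\ell,n-1}=1\{\tilde h_n\ge\theta\},\\
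\tilde{\mathbf w}^{(n-1)}&=\rho^{-1}\tilde{\mathbf w}^{(n)}-\hat s(\tilde h_n)\,\hat{\mathbf u}_n/\|\hat{\mathbf u}_n\|^2.
\end{aligned} \tag{25}
$$

The first line is the threshold neuron (1) with time reversed.

**Theorem 2 (Perfect Memorization).** *Fix $0<p<1$, and consider Gaussian synapses with $\ln S/\ln\ln L\to\infty$ and $S\le e^L$. There are constants $\tau_0,\tau_1,g,c$, depending only on $p$, and a length $N$ with*

$$
R=(\kappa(p)+o(1))\,C
$$

*such that, with high probability, (25) produces $\mathbf a_{N-1},\ldots,\mathbf a_0$ without any error, for all disturbances with $|\eta_{\ell,n}|\le g/2$. The efficiency $\kappa(p)$ satisfies*

$$
\kappa(p)\ge0.46\,H_{\rm b}(p),\qquad\lim_{p\to0}\kappa(p)=1. \tag{26}
$$

For example, $p=1/2$ and $S=L$ give at least $(0.23-o(1))\log_2L$ bits per synapse. The sequence then has a length of order $L\ln L$, compared with $L/\ln L$ for the single-pass rule of [1] with frozen, noiseless weights.

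The proof needs a bound on the size of the weights, which is proved in Appendix C.

**Lemma 4.** *Let $p$ be fixed and $N=O(L^2)$. In each of the following cases, $\tau_0,\tau_1,g$ can be chosen such that, with high probability, $\|\mathbf w^{(N)}\|^2\le d$ for all neurons:*

*(a) $p$ is arbitrary and $c=3.01$;*

*(b) $0<\delta<1$, $p$ is sufficiently small depending on $\delta$, and $c=2(1+\delta)^2(1+3\delta)^2\,p\ln(1/p)$.*

*Proof of Theorem 2.* Choose units such that $P=1$ and $\sigma^2=1/S$. A neuron with $\|\mathbf w^{(N)}\|^2>d$ writes zeros instead, so the power constraint always holds. Let

$$
N:=\Big\lfloor\frac{\ln(S/\ln^2L)}{\ln(1/\rho^2)}\Big\rfloor=(1+o(1))\,\frac{d\ln S}{c}=O(L^2).
$$

By Lemma 4, with high probability no neuron writes zeros.

Given $\mathbf A$, the variable $\rho^{n-1-N}\langle\mathbf z,\mathbf u_n\rangle$ is a centered Gaussian with variance at most $\|\mathbf u_n\|^2/\ln^2L=O(1/\ln^2L)$. Its magnitude is at least $g/2$ with probability $e^{-\Omega(\ln^2L)}$. With high probability, this happens for no neuron and no $n$.

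On this event, we claim that

$$
\hat{\mathbf a}_n=\mathbf a_n,\qquad\tilde{\mathbf w}^{(n)}=\mathbf w^{(n)}+\rho^{n-N}\mathbf z \tag{27}
$$

for all neurons and all $n$. This holds for $n=N$. If it holds for $n$, then (6) and (25) give

$$
\tilde h_n=F_{a_{\ell,n-1}}(h_n)+\rho^{n-1-N}\langle\mathbf z,\mathbf u_n\rangle+\eta_{\ell,n}.
$$

By (24), every neuron recovers both its output and its shift exactly. This gives (27) for $n-1$.

By (2), the efficiency is $2\ln2\cdot H_{\rm b}(p)/c$. In case (a), it exceeds $0.46\,H_{\rm b}(p)$. In case (b), it tends to $(1+\delta)^{-2}(1+3\delta)^{-2}$ as $p\to0$. Letting $\delta$ tend to zero sufficiently slowly with $p$, and taking the better available case for each $p$, gives (26). $\blacksquare$

## VII. Memorization Capacity

### A. Capacity per Connection (Synapse)

The converse is Shannon's, and it covers nonlocal and multi-pass schemes. Let $p$ be fixed or satisfy (7). Suppose that an arbitrary decoder sees one column of $\mathbf A$ and all channel outputs, and that it recovers the other $N$ columns $\mathbf A'$ with $o(pLN)$ errors, except on an event $\mathcal E$ of vanishing probability.

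Let $H:=LNH_{\rm b}(p)$, and let $\imath$ be the self-information of $\mathbf A'$. Then $\mathrm E[\imath]=H$ and $\mathrm E[\imath^2]=(1+o(1))H^2$. Conditioning on whether $\mathcal E$ occurs shows that the entropy of $\mathbf A'$ given its estimate is at most

$$
1+LNH_{\rm b}(o(p))+\mathrm E[1_{\mathcal E}\,\imath]=o(H),
$$

where the last term is bounded by the Cauchy–Schwarz inequality. The channels convey at most $L(L-1)C$ bits, and thus

$$
R\le(1+o(1))\,C. \tag{28}
$$

Under the assumptions of Theorem 1, the memorization capacity with a vanishing fraction of wrong spikes is therefore exactly $C$ bits per synapse. Neither additional passes nor nonlocal computations increase it.

### B. Comparison with Frozen Weights

The integral in (13) gives an interpretation of the classical constants. The quantity $J(t)$ measures how visible a coincidence of spikes is in the synapse once a part of variance $t$ of the trace has been explained. Freezing the weights corresponds to replacing $J(t)$ by $J(0)$.

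For Gaussian synapses, in the limit of no clipping, $J(t)=1/(1-t)$ and $t_*=S/(1+S)$. The two resulting expressions are

$$
\frac{t_*J(0)}{2\ln2}=\frac1{2\ln2}\cdot\frac S{1+S}\qquad\text{and}\qquad\frac1{2\ln2}\int_0^{t_*}J(t)\,dt=\frac12\log_2(1+S).
$$

The first saturates at the value $0.72$ of [4], while the second is unbounded in $S$. For noiseless binary synapses, $J(0)=2/\pi$. As $t_*\to1$, the first expression becomes $1/(\pi\ln2)\approx0.46$, as in [6], while the integral gives one bit.

## VIII. Conclusion

When recall is plastic and the firing is polynomially sparse, learning in a single pass costs no capacity. A Hebbian trace and threshold neurons attain the Shannon capacity of every finite or Gaussian synapse, with a vanishing fraction of wrong spikes. For fixed $p$ and Gaussian synapses of sufficiently growing precision, a reversible rule attains a constant fraction of the capacity with no errors.

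The first scheme resembles the primacy gradient and response suppression of short-term memory models [14], [15], and the second resembles reverse replay in the hippocampus [20]. The results are asymptotic and make no claim about these biological systems. It remains open whether local rules can attain $C$ for dense firing, or with no errors at a fixed signal-to-noise ratio.

## References

[1] P. Murer and H.-A. Loeliger, "Online memorization of random firing sequences by a recurrent neural network," *IEEE Int. Symp. Information Theory*, 2020.

[2] H. Aguettaz and H.-A. Loeliger, "Continuous-time neural networks can stably memorize random spike trains," arXiv:2408.01166.

[3] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, vol. 14, 1965.

[4] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, 1988.

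[5] D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins, "Non-holographic associative memory," *Nature*, vol. 222, 1969.

[6] Y. Feng and N. Brunel, "Storage capacity of networks with discrete synapses and sparsely encoded memories," arXiv:2112.06711.

[7] L. R. Varshney, P. J. Sjöström, and D. B. Chklovskii, "Optimal information storage in noisy synapses under resource constraints," *Neuron*, vol. 52, 2006.

[8] A. Alemi, "An attractor neural network architecture with an ultra high information capacity: numerical results," arXiv:1512.01213.

[9] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[10] C. Rush, A. Greig, and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

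[11] J. Barbier, M. Dia, and N. Macris, "Universal sparse superposition codes with spatial coupling and GAMP decoding," arXiv:1707.04203.

[12] Y. Liu, Y. Xu, and T. Hou, "The error probability of spatially coupled sparse regression codes over memoryless channels," preprint, 2024.

[13] D. Kleyko et al., "Efficient decoding of compositional structure in holistic representations," arXiv:2305.16873.

[14] M. P. A. Page and D. Norris, "The primacy model: a new model of immediate serial recall," *Psychological Review*, vol. 105, 1998.

[15] S. Farrell and S. Lewandowsky, "An endogenous distributed model of ordering in serial recall," *Psychonomic Bulletin & Review*, vol. 9, 2002.

[16] J. Duda, "Asymmetric numeral systems," arXiv:0902.0271.

[17] B. Chen and G. W. Wornell, "Quantization index modulation: a class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

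[18] D. Maclaurin, D. Duvenaud, and R. P. Adams, "Gradient-based hyperparameter optimization through reversible learning," *Int. Conf. Machine Learning*, 2015.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] D. J. Foster and M. A. Wilson, "Reverse replay of behavioural sequences in hippocampal place cells during the awake state," *Nature*, vol. 440, 2006.

## Appendix

### A. Proof of Lemma 1

In (11) and (12), we may take $\sigma G=B_1-B_{t_*}$, so that $Y\sim\Pi(\cdot\,|\,B_1)$.

*Gaussian synapses.* Let $[x]_M$ denote $x$ clipped to $[-M,M]$, and put

$$
\varphi(t,y,b):=\Big[\frac{y-b}{\sqrt{1-t}}\Big]_M.
$$

This function is bounded and Lipschitz as required. Since $(B_1-B_t)/\sqrt{1-t}$ is a standard Gaussian, (12) holds by symmetry, and

$$
\alpha(t)=\frac{\Pr[|G|<M]}{\sqrt{1-t}},\qquad v(t)=\mathrm E\big[[G]_M^2\big].
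$$

Hence $J(t)=c_M/(1-t)$, where $c_M\to1$ as $M\to\infty$. The left side of (13) equals $c_M\cdot\frac12\log_2(1/\sigma^2)=c_MC$. For $D=1$, inserting $\alpha$ and $v$ into (15) gives $1-t_n=\rho^{2(n-1)}$ and hence (9).

*Finite synapses.* Fix a capacity-achieving input distribution, and discard the inputs and outputs of probability zero. Since $C>0$, there is an output $y_0$ for which $Q(y_0|x)$ is not constant in $x$. Order the inputs so that $Q(y_0|x)$ is nondecreasing. Let $f$ be a nondecreasing quantizer that maps a standard Gaussian to the chosen input distribution. For $t<1$, define

$$
q_t(y|b):=\mathrm E\big[\Pi(y\,|\,b+\sqrt{1-t}\,G)\big],\qquad\zeta_t(y,b):=\partial_b\ln q_t(y|b).
$$

The function $q$ is positive and smooth, and it solves $\partial_tq+\frac12\partial_b^2q=0$. By the ordering, $\partial_bq_t(y_0|b)>0$. Differentiating the Gaussian density and applying the Cauchy–Schwarz inequality gives

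$$
(\partial_bq)^2\le q/(1-t). \tag{29}
$$

Apply Itô's formula to $\sum_yq_t(y|B_t)\ln q_t(y|B_t)$. By (29), all integrands are bounded on $[0,t_*]$. Taking expectations yields, in nats,

$$
I(B_{t_*};Y)=\frac12\int_0^{t_*}\mathrm E\big[\zeta_t(Y,B_t)^2\big]\,dt. \tag{30}
$$

As $t_*\to1$, we have $q_{t_*}(y|B_{t_*})\to\Pi(y|B_1)$ almost surely. Hence (30) tends to $I(B_1;Y)=C\ln2$. Fix $\sigma>0$ so small that (30) exceeds $C'\ln2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to one on $[-M,M]$. Put

$$
\varphi(t,y,b):=\chi(b)\,\zeta_t(y,b).
$$

This function is bounded and Lipschitz for $t\le t_*$, and (12) follows from $\sum_y\partial_bq_t(y|b)=0$. For all $b$ and $x$,

$$
\mathrm E\big[\psi_1(t,b,\,b+x+B_{t_*}-B_t)\big]=\sum_y\varphi(t,y,b)\,q_t(y|b+x).
$$

Differentiating at $x=0$ and averaging over $b=B_t$ gives

$$
\alpha(t)=\mathrm E\big[\chi(B_t)\zeta_t(Y,B_t)^2\big]\ \ge\ \mathrm E\big[\chi(B_t)^2\zeta_t(Y,B_t)^2\big]=v(t)>0.
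$$

Thus $\varphi$ is admissible and $J\ge\alpha$. As $M\to\infty$, $\frac12\int_0^{t_*}\alpha(t)\,dt$ tends to (30) by dominated convergence. This proves (13). $\blacksquare$

### B. Proof of Lemma 2

Let $\mathcal I$ be the set of rows that meet $\mathcal F$, and condition on any regular value of these rows. Let $\mathcal G\subseteq\mathcal F$ be a nonempty set of entries outside column $0$, of which $n_0$ equal zero and $n_1$ equal one. We show that, uniformly,

$$
\Pr[\text{all of }\mathcal G\text{ critical}\mid\text{rows in }\mathcal I]\le K^{-\Gamma+o(1)},\qquad\Gamma:=n_0(1+\delta)^2+n_1\delta^2. \tag{31}
$$

For $e=(\ell,n)\in\mathcal G$ and $j\notin\mathcal I$, let $\xi_{e,j}$ be the $j$-th term of (18). These terms are bounded, and the vectors $(\xi_{e,j})_{e\in\mathcal G}$ are conditionally independent for different $j$. The terms with $j\in\mathcal I$ contribute only $O(1)$ to (18).

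Fix an open input $j\notin\mathcal I$, and put

$$
U_e:=b_{\ell j}[n-1],\qquad V_e:=b_{\ell j}[N]-\beta_na_{\ell,n}x_{j,n}.
$$

The pair $(U_e,V_e)$ is independent of $a_{j,n-1}$. It is a sum of independent centered vectors of size $O(\beta)=o(1)$. By (19), its covariance matrix is that of $(B_{t_n},B_{t_*})$ up to $o(1)$. By the Lindeberg central limit theorem, expectations of functions with a fixed bound and a fixed Lipschitz constant therefore agree for the two pairs up to $o(1)$. This holds uniformly in $e$, $j$, and the conditioning, as is seen by passing to subsequences along which $t_n$ converges.

Write $a=a_{\ell,n}$. Averaging over $a_{j,n-1}$ and the channel gives

$$
\begin{aligned}
\mathrm E[\xi_{e,j}]&=p(1-p)\,\mathrm E\big[\psi_1(t_n,U_e,V_e+a\beta_n(1-p))-\psi_1(t_n,U_e,V_e-a\beta_np)\big]\\
&=a\,p\,\beta_n\big(\alpha(t_n)+o(1)\big).
\end{aligned} \tag{32}
$$

In particular, the mean is exactly zero for $a=0$. In the same way,

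$$
\mathrm E[\xi_{e,j}^2]=p\big(v(t_n)+o(1)\big). \tag{33}
$$

For two distinct entries $e=(\ell,n)$ and $e'=(\ell',n')$, we claim that

$$
\mathrm E[\xi_{e,j}\xi_{e',j}]=o(p). \tag{34}
$$

If $n\ne n'$, then $x_{j,n}$ and $x_{j,n'}$ are independent, and the left side is $O(p^2)$. If $n=n'$, then $\ell\ne\ell'$, and the two channel outputs are independent given row $j$. The left side is then

$$
p\,\big(\mathrm E[\psi_1(t_n,U_e,V_e)\,\psi_1(t_n,U_{e'},V_{e'})]+o(1)\big).
$$

By the second condition in (19), the covariances between $(U_e,V_e)$ and $(U_{e'},V_{e'})$ are $O(p\beta^2\sqrt K)=o(1)$. The central limit theorem in $\mathbb R^4$ and (12) give (34).

Let $c_e:=1+\delta$ if the entry $e$ equals zero, and $c_e:=-\delta$ otherwise. Consider

$$
Z:=\sum_{j\notin\mathcal I}\ \sum_{e=(\ell,n)\in\mathcal G}\frac{c_e}{\lambda_n}\big(\xi_{e,j}-\mathrm E[\xi_{e,j}]\big).
$$

By (15) and (32), the mean of $\sum_j\xi_{e,j}$ is zero if the entry equals zero, and $(1+6\delta+o(1))\lambda_n$ otherwise. So if all of $\mathcal G$ is critical, then $Z\ge\Gamma-o(1)$.

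By (32)–(34), the variance of $Z$ is $(\Gamma+o(1))/(2\ln K)$. Its independent terms are $O(1/\sqrt{k\ln K})$, which is $o(1/\ln K)$ by (14). Now (10) gives (31).

To obtain (20), sum over the boundedly many possible values of the entries in $\mathcal F$. Apply (31) to the set consisting of $\mathcal F'$ and of the zeros of $\mathcal F$, all of which must be critical. (If this set meets column $0$, the probability is zero.) Each one contributes its prior probability $p=K^{-1+o(1)}$, and a further factor $K^{-\delta^2}$ if it lies in $\mathcal F'$. Each zero contributes $K^{-(1+\delta)^2}\le K^{-1-\delta^2}$. $\blacksquare$

### C. Proof of Lemma 4

Fix a neuron $\ell$. There is no self-connection, so $\mathbf u_n$ and $a:=a_{\ell,n-1}$ are independent of each other and of all data that this neuron used before step $n$. Let $\mathrm E_n$ denote expectation given those earlier data.

*A drift bound.* Suppose that $x_0=0$ and $x_n=\lambda(x_{n-1}+\Delta_n/d)$, where $0<\lambda<1$ and $d(1-\lambda)\ge c'>0$. Let $T$ be a stopping time. Assume that, on $\{T\ge n\}$, we have $\mathrm E_n[\Delta_n]\le\bar\Delta$ with $\bar\Delta\ge0$, and $\mathrm E_n[e^{|\Delta_n|/M}]\le2$ with a constant $M$. Then, for each $n$,

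$$
\Pr\big[T\ge n,\ x_n>\bar\Delta/c'+d^{-1/4}\big]\le e^{-\Omega(\sqrt d)}. \tag{35}
$$

Indeed, let $\tilde\Delta_m:=1\{T\ge m\}(\Delta_m-\mathrm E_m[\Delta_m])$. On $\{T\ge n\}$,

$$
x_n\le\bar\Delta/c'+\sum_{m\le n}\lambda^{n-m+1}\tilde\Delta_m/d.
$$

The moment condition gives $\mathrm E_m[e^{u\tilde\Delta_m}]\le e^{M'u^2}$ for $|u|\le1/M'$, with a constant $M'$. The coefficients in the sum are at most $1/d$, and their squares add up to at most $1/(c'd)$. The Chernoff bound with parameter $c'd^{3/4}/(2M')$ gives (35).

*The power.* Put $V_n:=\|\mathbf w^{(n)}\|^2/d$. By (6),

$$
V_n=\rho^2(V_{n-1}+\Delta_n/d),\qquad\Delta_n=\frac{F_a(h_n)^2-h_n^2}{\|\mathbf u_n\|^2}.
$$

Suppose that $V_{n-1}\le1$. Then $h_n$ is conditionally centered with variance $V_{n-1}$. By Hoeffding's inequality, it is subgaussian with a constant that depends only on $p$. Moreover, $|F_a(h)|=O(1+|h|)$, and $\|\mathbf u_n\|^{-2}$ is bounded and tends to one in probability. Hence the moment condition of (35) holds, and

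$$
\mathrm E_n[\Delta_n]=\mathrm E_n\big[F_a(h_n)^2-h_n^2\big]+o(1). \tag{36}
$$

*Case (a).* Take $\tau_0=\tau_1=\tau$ and $g=\tau^2$. A point $h$ in cell $i$ satisfies $2\tau|i|\le|h|+\tau$. Thus (23) gives

$$
|F_a(h)|\le\mu+\tau+2(1+\tau)(|h|+\tau).
$$

So (36) is at most $3+O(\tau)+o(1)$, which is less than $3.005$ for small $\tau$. Let $T$ be the first $n$ with $V_n>1$. By (35) with $c'=3.01$, we have $\Pr[T=n]\le e^{-\Omega(\sqrt d)}$. A union bound over $n$ and $\ell$ completes this case.

*Case (b).* Take

$$
\tau_0=\tau:=\sqrt{2(1+\delta)\ln(1/p)},\qquad\tau_1=g=\delta\tau.
$$

Then $\mu=(1+3\delta)\tau$ and $c=(1+\delta)p\mu^2$. Let $p$ be so small that $\tau_1\ge1$. A point $h$ in a cell $i\ne0$ satisfies $|h|\ge|i|\tau_a$. Since $g\le\tau_a$, (23) gives

$$
s_a(h)=a\mu+e_a(h),\qquad|e_a(h)|\le10\,|h|\,1\{|h|\ge\tau_a\}. \tag{37}
$$

The rule is thus Hebbian up to a correction $e_a$, which we now show to be rare.

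Put $\omega_j^{(n)}:=w_j^{(n)}/\sqrt{dp(1-p)}$, so that $h_n=\sum_j\omega_j^{(n-1)}(a_{j,n}-p)$. Let $T$ be the first $n$ with $V_n>1$ or $\max_j|\omega_j^{(n)}|>\delta/\tau$. On $\{T\ge n\}$, fix any $j$ and apply (10) to $h_n$ without its $j$-th term. Given the earlier data and $a_{j,n}$, this yields

$$
\Pr[|h_n|\ge x]\le2e^{-\Lambda(x)},\qquad\Lambda(x):=\frac{(x-\delta/\tau)^2}{2+2\delta x/(3\tau)},\qquad x>\delta/\tau.
$$

The ratio $\Lambda(x)/x$ is increasing, and

$$
\Lambda(\tau_0)\ge(1+\delta/2)\ln(1/p)-1,\qquad\Lambda(\tau_1)\ge\delta^2\ln(1/p)-1.
$$

Integrating the tail and using $\Pr[a=1]=p$ gives, for small $p$,

$$
\mathrm E_n\big[h_n^2\,1\{|h_n|\ge\tau_a\}\,\big|\,a_{j,n}\big]\le O(\tau^2)\big(p^{1+\delta/2}+p^{1+\delta^2}\big)\le p\,\epsilon_p,\qquad\epsilon_p:=p^{\delta^2/4}. \tag{38}
$$

Since $\tau_a\ge1$, the same bound holds with $|h_n|$ in place of $h_n^2$.

By (36)–(38) and $\mathrm E_n[a\,h_n]=0$,

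$$
\mathrm E_n[\Delta_n]\le p\mu^2+(120+20\mu)\,p\,\epsilon_p+o(1)\le(1+\delta/2)\,p\mu^2
$$

for small $p$ and large $L$. Hence (35) bounds $V_n$ by $(1+\delta/2)/(1+\delta)+o(1)<1$.

For a single coordinate, (6) gives

$$
\omega_j^{(n)}=\rho\big(\omega_j^{(n-1)}+\Delta_n'/d\big),\qquad\Delta'_n=\frac{s_a(h_n)\,(a_{j,n}-p)}{p(1-p)\|\mathbf u_n\|^2}.
$$

The moment condition holds as before. The Hebbian part $a\mu(a_{j,n}-p)$ has mean zero, and $\mathrm E|a_{j,n}-p|=2p(1-p)$. So (37) and (38) give $|\mathrm E_n[\Delta'_n]|\le20\,p\,\epsilon_p+o(1)$. Since $d(1-\rho)\ge p\mu^2/2$, applying (35) to $\pm\omega_j^{(n)}$ bounds $|\omega_j^{(n)}|$ by $40\epsilon_p/\mu^2+o(1)$. This is less than $\delta/\tau$ for small $p$.

It follows that $\Pr[T=n]\le(2d+1)e^{-\Omega(\sqrt d)}$, and a union bound over $n$ and $\ell$ completes the proof. $\blacksquare$
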